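# Regularized phase reconstruction on a bounded aperture: generic nondegeneracy and quadratic convergence of Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\ge0$ be a nonzero bounded function with compact support in $\mathbb R^n$. We seek a phase $\phi$ for which $|(fe^{i\phi})^\wedge|^2$ matches a target $g$, by least-squares with the penalty $\frac\beta2\|\phi\|_{H^s}^2$. Dobson proved that Newton's method converges locally in $L^2$ with order $2-\frac n{2s}$, provided that $s>\frac n2$ and the Hessian at the minimizer is positive definite. It is shown here that, for any fixed $s>0$ and $\beta>0$, the Hessian is positive definite at every local minimizer for all targets outside a closed, nowhere dense, Gaussian-null subset of $L^2$. For these targets, a trust-region Newton method with exactly solved subproblems converges to a local minimizer from every starting point in $H^s$. The convergence is eventually quadratic in $H^s\cap L^\infty$, and also in $L^2$ if $s>\frac n4$. The proof combines Sard's theorem with a study of the complex zeros of the far field.

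## 1. Introduction.

The recovery of a phase from two intensities is a basic task in microscopy and in the design of diffractive optics. A thin lens with transparency $f$ and thickness profile $\phi$ produces, in the Fraunhofer approximation, the far-field intensity $G[\phi]=|(fe^{i\phi})^\wedge|^2$. The designer knows $f$ and would like $G[\phi]$ to be close to a prescribed pattern $g$. The classical algorithms [7, 8] are of projection or gradient type.

Dobson [6] showed that the linearized problem is ill-posed, and applied Newton's method to the regularized functional

$$J_\beta[\phi]=\tfrac12\|G[\phi]-g\|_2^2+\tfrac\beta2\|\phi\|_{H^s}^2. \tag{1}$$

His main result [6, Theorem 4.1] assumes that $s>n/2$, that the Hessian at a minimizer $\phi_*$ is uniformly positive definite, and that the starting point is close to $\phi_*$ in $L^2$ and bounded in $H^s$. It concludes that

$$\|\phi_{k+1}-\phi_*\|_2\le C\|\phi_k-\phi_*\|_2^{\,2-n/(2s)}.$$

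The hypothesis on the Hessian is verified there only when the residual vanishes or $\beta$ is large. In a design problem one expects a nonzero residual and wants a small $\beta$.

In this paper we prove that hypothesis for generic targets. Let $f$ have compact support, and fix any $s>0$ and $\beta>0$. For an open dense set of targets, of full Gaussian measure, there are finitely many local minimizers and all of them are nondegenerate (Theorem 3.1). For such a target, a trust-region Newton method reaches a local minimizer from any $\phi_0\in H^s$, to accuracy $\epsilon$, in $O(1+\|\phi_0\|_{H^s}^2)+\log_2\log_2(1/\epsilon)$ iterations (Theorem 4.2). We also raise the local order of convergence to $2$. This holds at any nondegenerate minimizer and for any $f\in L^1\cap L^\infty$, in $H^s\cap L^\infty$ when $s>0$ and in $L^2$ when $s>n/4$ (Theorem 4.1). We do not claim that the limit is a global minimizer, and our constants depend on $g$ and $\beta$.

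Later work on Newton-type methods for phase reconstruction has gone in two directions. Regularizing iterations for continuous problems are studied in [4, 14]. For finite-dimensional signals with random measurements, fast convergence is known for trust-region methods [21] and for the Gauss–Newton method [10], recently also with random coded diffraction patterns [11]. Those proofs rely on the randomness of the measurement operator, whereas here there is one fixed Fourier transform. In general optimization theory, positive definiteness can be replaced by a Polyak–Łojasiewicz inequality [16] or an error bound [13], but this again is a hypothesis on the unknown solution. We know of no earlier result that establishes such a condition for (1) with arbitrary $\beta>0$ and nonzero residual.

Several of our tools are standard. For $s>n/2$, local quadratic convergence in $H^s$ at a nondegenerate minimizer already follows from the classical theorem on Newton's method, since $H^s$ is then an algebra. Closing a gap between two norms by smoothing is a familiar device (see e.g. [22]), and our trust-region argument follows the pattern of [15]. The main contribution is Theorem 3.1. The usual route to generic nondegeneracy, through the Sard–Smale theorem [19] (see e.g. [3]), would require that no null vector of the Hessian be annihilated by $DG$. But $DG$ can have an infinite-dimensional kernel [6, Lemma 3.3], and a change of target has no first-order effect on the gradient in those directions. We exclude them by a second-order rigidity argument for entire functions. The use of complex zeros in phase retrieval is classical [23], and a generic uniqueness theorem for a discrete problem with known magnitudes can be found in [1].

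Section 2 sets up the problem. Section 3 proves generic nondegeneracy, and Section 4 describes the method and proves its convergence. Section 5 contains examples, one of which shows that exceptional targets exist. The regularity estimates are collected in the Appendix.

## 2. The phase reconstruction problem.

We write $\hat h(\xi)=\int h(x)e^{-2\pi ix\cdot\xi}dx$, and $\check h$ for the inverse transform. Phases, their perturbations, and targets are real-valued. The brackets $\langle\cdot,\cdot\rangle$ denote the $L^2$ inner product and the duality between $H^{-s}$ and $H^s$. Let $B$ be the Fourier multiplier $(1+|\xi|^2)^{s/2}$, so that $\|h\|_{H^s}=\|Bh\|_2$.

Throughout, $s>0$ and $\beta>0$ are fixed, $f\in L^1\cap L^\infty$ is nonnegative and not zero, and $g\in L^2$. A target is *admissible* if $g\ge0$ and $\int g=\|f\|_2^2$. We set

$$\alpha=\min\{1,4s/n\}.$$

Put $u=fe^{i\phi}$, $F=\hat u$, $G=|F|^2$ and $J=\frac12\|G-g\|_2^2$. The argument $\phi$ is omitted when it is clear. The derivatives of $G$, and the $L^2$ adjoint of the first derivative, are

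$$\begin{aligned}
DG\,h&=2\operatorname{Re}\big(\bar F\,(ihu)^\wedge\big),\qquad DG^ty=2\operatorname{Im}\big(\bar u\,(yF)^\vee\big),\\
D^2G(h,v)&=2\operatorname{Re}\big(\overline{(hu)^\wedge}\,(vu)^\wedge-\bar F\,(hvu)^\wedge\big).
\end{aligned}\tag{2}$$

The gradient $E$ and Hessian $H$ of $J$ are given by

$$E=DG^t(G-g),\qquad \langle Hh,v\rangle=\langle DG\,h,DG\,v\rangle+\langle G-g,D^2G(h,v)\rangle. \tag{3}$$

Lemma A.1 says in what sense these are derivatives. For $J_\beta$ we have $E_\beta[\phi]=E[\phi]+\beta B^2\phi\in H^{-s}$ and $H_\beta=H+\beta B^2:H^s\to H^{-s}$. The quadratic model at $\phi\in H^s$ is

$$M_\phi(d)=\langle E_\beta[\phi],d\rangle+\tfrac12\langle H_\beta[\phi]d,d\rangle.$$

By Taylor's formula and Lemma A.2,

$$\big|J_\beta[\phi+d]-J_\beta[\phi]-M_\phi(d)\big|\le C\|d\|_2^\alpha\|d\|_{H^s}^2. \tag{4}$$

We call $\phi\in H^s$ a *second-order critical point* if $E_\beta[\phi]=0$ and $H_\beta[\phi]$ is positive semidefinite. Every local minimizer in $H^s$ is such a point. It is *nondegenerate* if, for some $\gamma>0$,

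$$\langle H_\beta[\phi]h,h\rangle\ge\gamma\|h\|_{H^s}^2\qquad\text{for all }h\in H^s. \tag{5}$$

Since $H$ is bounded on $L^2$, this is equivalent to the hypothesis in [6], which has $\|h\|_2^2$ on the right. Since $H:H^s\to L^2$ is compact (Lemma A.2), $H_\beta$ is Fredholm of index zero. A second-order critical point is therefore nondegenerate exactly when $\ker H_\beta=\{0\}$.

Define

$$\chi[\phi]=-\inf\{M_\phi(v):\|v\|_{H^s}\le1\}\ge0.$$

This quantity vanishes precisely at the second-order critical points.

**LEMMA 2.1.** *Suppose $g_j\to g$ in $L^2$ and $\chi[\phi_j]\to0$, where $\chi[\phi_j]$ is computed with the target $g_j$. Then a subsequence of $\phi_j$ converges in $H^s$ to a second-order critical point for $g$.*

*Proof.* The Hessians are uniformly bounded, so $t\|E_\beta[\phi_j]\|_{H^{-s}}\le\chi[\phi_j]+Ct^2$ for $0<t\le1$. Hence $E_\beta[\phi_j]\to0$ in $H^{-s}$. By Lemmas A.1 and A.2, a subsequence of $E[\phi_j]$ converges in $H^{-s}$. As $\beta B^2\phi_j=E_\beta[\phi_j]-E[\phi_j]$, the same subsequence of $\phi_j$ converges in $H^s$ to some $\phi$. Those lemmas also give $M_{\phi_j}(v)\to M_\phi(v)$ for each $v$, so $\chi[\phi]=0$. □

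Let $\mathcal O$ be the set of $g\in L^2$ for which every second-order critical point is nondegenerate.

**LEMMA 2.2.** *The set $\mathcal O$ is open in $L^2$. For $g\in\mathcal O$ the second-order critical points are finite in number, and each is a strict local minimizer.*

*Proof.* Let $g_j\to g$, and let $\phi_j$ be a degenerate second-order critical point for $g_j$. Along a subsequence, $\phi_j$ converges to a second-order critical point for $g$, and the Hessians converge in norm. The limit is therefore degenerate, which proves that $\mathcal O$ is open.

By (4) and Lemma A.2, a point satisfying $E_\beta=0$ and (5) is a strict local minimizer and an isolated critical point. The set of second-order critical points is compact by Lemma 2.1, so it is finite when $g\in\mathcal O$. □

## 3. Nondegeneracy of minimizers.

By a *random target* we mean a series

$$g=g_0+\sum_{j\ge1}t_jy_j, \tag{6}$$

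convergent almost surely in $L^2$, in which the $y_j$ span a dense subspace of $L^2$ and the $t_j$ are independent real random variables with densities. A set is *negligible* if each random target avoids it almost surely. Countable unions of negligible sets are negligible.

**THEOREM 3.1.** *Assume that $f$ has compact support. Then for every $s>0$ and $\beta>0$, the closed set $L^2\setminus\mathcal O$ is negligible. In particular, $\mathcal O$ is dense in $L^2$ and has full measure for every Gaussian measure on $L^2$ with full support. Moreover, every admissible target in $L^2$ is a limit in $L^1\cap L^2$ of admissible targets in $\mathcal O$.*

The proof uses three lemmas. The first is a form of Sard's theorem with no surjectivity assumption. It is in the spirit of Henry's transversality theorem [9] and of the measure-theoretic versions in [2, 12].

**LEMMA 3.2.** *Let $W,Z_0,Z'$ be Banach spaces, with $W$ separable. Let $\Phi=(\Phi_0,\Phi'):W\times L^2\to Z_0\times Z'$ be $C^\infty$, and suppose that $D_w\Phi_0$ is Fredholm at each zero of $\Phi$. Then for all $g$ outside a negligible set, at every zero $(w,g)$ of $\Phi$, the equation*

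$$D_w\Phi\,\delta w+D_g\Phi\,y=0 \tag{7}$$

*has a solution $\delta w$ for each $y\in L^2$.*

*Proof.* At a zero, $D_w\Phi$ has a left inverse modulo an operator of finite rank, because $D_w\Phi_0$ does. Thus its kernel is finite-dimensional and its range is closed and complemented.

Fix a random target (6). Let $\Sigma_N$ be the set of zeros at which $\dim\ker D_w\Phi=N$ and (7) is unsolvable for some $y$. By separability it suffices to treat the part of $\Sigma_N$ near one of its points $p_0$.

Let $\Pi$ be a projection onto the range of $D_w\Phi(p_0)$. By the implicit function theorem, the solutions of $\Pi\Phi=0$ near $p_0$ are parametrized as $w=w(t,g)$ with $t\in\mathbb R^N$. Put $\psi(t,g)=(I-\Pi)\Phi(w(t,g),g)$. At a nearby zero of $\Phi$, the solutions of (7) correspond bijectively to those of

$$D_t\psi\,\delta t+D_g\psi\,y=0.$$

Consequently $D_t\psi=0$ on $\Sigma_N$, and $D_g\psi\ne0$ at $p_0$. Choose a bounded linear functional $\lambda$ and an index $j$ such that $\psi_1=\lambda\circ\psi$ satisfies $D_g\psi_1\,y_j\neq0$ at $p_0$, and hence on a neighborhood of $p_0$.

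Inside this neighborhood take a product of closed balls about $p_0$. Let $\mathcal B$ be the set of $g$ for which $\psi_1=0$ and $D_t\psi_1=0$ at some point $(t,g)$ of the product. The set $\mathcal B$ is closed, and it contains the targets of all points of $\Sigma_N$ near $p_0$.

On any line $g=g'+\tau y_j$, the equation $\psi_1=0$ defines a smooth $N$-manifold in the variables $(t,\tau)$. The points of this manifold with $D_t\psi_1=0$ are the critical points of the function $\tau$. By Sard's theorem, the line meets $\mathcal B$ in a null set. Conditioning on all the coefficients in (6) except $t_j$ shows that $\mathcal B$ has probability zero. □

For the rest of this section, the support $S$ of the measure $f\,dx$ is compact. Choose $x_+,x_-\in S$ with $|x_+-x_-|=\operatorname{diam}S$, and set $b=x_+-x_-\ne0$. Then $x_+$ is the only maximizer and $x_-$ the only minimizer of $b\cdot x$ on $S$.

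We work in the separable Banach algebra $X=L^2\cap C_0(\mathbb R^n)$, with norm $\|\cdot\|_2+\|\cdot\|_\infty$. Define

$$\Theta(\phi,g)=\beta\phi+B^{-2}E[\phi].$$

By Lemmas A.1 and A.3, $\Theta:X\times L^2\to X$ is $C^\infty$, its zeros are the critical points of $J_\beta$, and $D_\phi\Theta=\beta I+B^{-2}H$ is Fredholm with kernel $\mathcal K=\ker H_\beta$. The linearization of $\Theta=0$ in the direction $(v,y)$ implies $v\in H^{2s}$ and reads

$$H_\beta v=DG^ty. \tag{8}$$

Let $PW$ be the closed subspace of real functions $p\in L^2$ with $\check p$ supported in $S-S$. Each $p\in PW$ extends to an entire function on $\mathbb C^n$, and the values of this extension and of its derivatives depend continuously on $p$. The map $G$ takes $X$ smoothly into $PW$. We denote by $\mathcal R\subset PW$ the $L^2$ closure of $DG[\phi](X)$. Thus $y\perp\mathcal R$ if and only if $DG^ty=0$.

**LEMMA 3.3.** *For $g$ outside a negligible set, every second-order critical point $\phi$ has the following properties.*

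*(a) $DG\,h=0$ for all $h\in\mathcal K$.*

*(b) For every $y\perp\mathcal R$ there exists $v\in\mathcal K$ such that $D^2G(v,v)\in\mathcal R$ and*

$$\langle y,D^2G(h,h)\rangle=\langle D^2E(v,h),h\rangle\qquad\text{for all }h\in\mathcal K.$$

*(c) If $a\in\mathbb Q^n$, $F(a)\ne0$ and $p\in\mathcal R$, then all poles of $z\mapsto p(a+zb)/G(a+zb)$ are simple.*

*Proof.* We apply Lemma 3.2 to countably many systems of equations, and discard the union of the exceptional sets.

(a) Take the system $\Theta=0$. Then (8) is solvable for every $y$. For $h\in\mathcal K$ we get $\langle DG\,h,y\rangle=\langle H_\beta v,h\rangle=0$ for every $y$.

(b) For each $N\ge1$ take the system

$$\Theta=0,\qquad D_\phi\Theta\,h_i=0,\qquad DG\,h_i=0\qquad(1\le i\le N)$$

in the unknowns $(\phi,h_1,\dots,h_N)\in X^{N+1}$. The derivative of the first two groups of equations is block triangular with Fredholm diagonal, so Lemma 3.2 applies.

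If $\mathcal K=\{0\}$ there is nothing to prove. Otherwise, by (a), the point $\phi$ and a basis $h_1,\dots,h_N$ of $\mathcal K$ solve the system. Given $y\perp\mathcal R$, let $(v,h_1',\dots,h_N')$ solve (7). Equation (8) gives $v\in\mathcal K$. The third group of equations gives

$$D^2G(h_i,v)+DG\,h_i'=0.$$

Since $v$ is a linear combination of the $h_i$, it follows that $D^2G(v,v)\in\mathcal R$.

Now apply $B^2$ to the linearization of the second group and pair the result with $h\in\mathcal K$. The term $\langle H_\beta h_i',h\rangle$ vanishes, and by (3) what remains is

$$\langle D^2E(v,h_i),h\rangle-\langle y,D^2G(h_i,h)\rangle=0.$$

Linearity in $h_i$ completes the proof of (b).

(c) For each $a\in\mathbb Q^n$ and $m\ge2$ take the system

$$\Theta=0,\qquad \partial_z^j\,G[\phi](a+zb)=0\qquad(0\le j\le m-1)$$

in the unknowns $(\phi,z)\in X\times\mathbb C$. Suppose that $G(a+zb)$ has a zero of order $m\ge2$ at $z_0$, and fix $j\le m-2$. Let $y\in PW$ represent the real part, or the imaginary part, of the functional $p\mapsto\partial_z^jp(a+zb)|_{z=z_0}$.

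For this $y$, a solution $(v,\delta z)$ of (7) satisfies (8) and

$$\partial_z^j(DG\,v)(a+zb)+\delta z\,\partial_z^{j+1}G(a+zb)=0\qquad\text{at }z=z_0.$$

The second term is zero because $j+1<m$. Hence

$$\langle H_\beta v,v\rangle=\langle y,DG\,v\rangle=0.$$

Since $H_\beta$ is positive semidefinite, $H_\beta v=0$. By (8), $DG^ty=0$, that is, $y\perp\mathcal R$. Thus $p(a+zb)$ vanishes at $z_0$ to order at least $m-1$ for every $p\in\mathcal R$. □

The next lemma is where the structure of the Fourier transform enters. We shall use Krein's theorem in the following form [17, Chapter 6]. Let $Q\not\equiv0$ be entire, and suppose that in each of the upper and lower half-planes it is a quotient of bounded holomorphic functions. Then $Q$ has exponential type, and its type is the larger of the two numbers $\limsup_{\tau\to\pm\infty}|\tau|^{-1}\log|Q(i\tau)|$.

**LEMMA 3.4.** *Let $\phi\in X$ have property (c) of Lemma 3.3. If $h\in X$ satisfies $DG\,h=0$ and $D^2G(h,h)\in\mathcal R$, then $h$ is constant almost everywhere on $\{f>0\}$.*

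*Proof.* Fix $a\in\mathbb Q^n$ with $F(a)\ne0$. For $v\in X$ or $v=1$ put

$$U_v(z)=\int v(x)u(x)e^{-2\pi i(a+zb)\cdot x}dx,\qquad U=U_1,\qquad Q_v=U_v/U.$$

For a meromorphic function $A$ write $A^*(z)=\overline{A(\bar z)}$. On the line $a+zb$ we have $G=UU^*$, and (2) gives

$$\frac{DG\,v}{G}=i(Q_v-Q_v^*),\qquad \frac{D^2G(h,h)}{G}=2Q_hQ_h^*-Q_{h^2}-Q_{h^2}^*. \tag{9}$$

By (c), both expressions have only simple poles. Set $Q=Q_h$. Since $DG\,h=0$, we have $Q=Q^*$. Taking $v=h^2$ in (9), we conclude that $Q^2-Q_{h^2}$ has only simple poles.

*Step 1: $Q$ is entire.* Suppose that $Q$ has a pole of order $j\ge1$ at $z_0$. Then $Q_{h^2}$ has a pole of order $2j$, so $U$ vanishes at $z_0$ to some order $m\ge2j$.

For $v\in X$ we have $Q_v-Q_v^*=\int v(x)\kappa(x,z)\,dx$, where

$$\kappa(x,z)=\frac{u(x)e^{-2\pi i(a+zb)\cdot x}}{U(z)}-\frac{\bar u(x)e^{2\pi i(a+zb)\cdot x}}{U^*(z)}.$$

The Laurent coefficients of $\kappa$ at $z_0$ are bounded, compactly supported functions of $x$. Those of order $\le-2$ integrate to zero against every $v\in X$, so they vanish almost everywhere. Dividing $\kappa$ by its first term, we find that for almost every $x$ with $f(x)>0$,

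$$1-c(x)\,e^{4\pi i(z-z_0)b\cdot x}\,\frac{U(z)}{U^*(z)}=O(|z-z_0|^{m-1}), \tag{10}$$

where $c(x)=e^{-2i\phi(x)+4\pi i(a+z_0b)\cdot x}$.

Since $m\ge2$, the quotient $U/U^*$ is holomorphic at $z_0$, with value $1/c(x)$. Hence $c(x)$ equals a constant $c$ almost everywhere on $\{f>0\}$. If $m\ge3$, differentiating (10) at $z_0$ shows that $b\cdot x$ is also constant almost everywhere on $\{f>0\}$. This is impossible on a set of positive measure. Therefore $m=2$ and $j=1$.

The constancy of $c$ means that

$$\bar u\,e^{2\pi i(a+z_0b)\cdot x}=c\,u\,e^{-2\pi i(a+z_0b)\cdot x}\quad\text{a.e.}$$

It follows that $U_v^*(z_0+\zeta)=c\,U_v(z_0-\zeta)$ for $v=1$ and $v=h$. Thus

$$Q(z_0+\zeta)=Q^*(z_0+\zeta)=Q(z_0-\zeta).$$

An even function of $\zeta$ cannot have a simple pole at $\zeta=0$. This contradiction shows that $Q$ is entire.

*Step 2: $Q$ is constant.* For real $\tau$, let $\nu_\tau$ be the probability measure proportional to $f(x)e^{2\pi\tau b\cdot x}dx$. By the choice of $b$, it converges weakly to the point mass at $x_\pm$ as $\tau\to\pm\infty$. Since $\phi$ and $h$ are continuous,

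$$Q(i\tau)=\frac{\int h\,e^{i\phi-2\pi ia\cdot x}\,d\nu_\tau}{\int e^{i\phi-2\pi ia\cdot x}\,d\nu_\tau}\longrightarrow h(x_\pm)\qquad(\tau\to\pm\infty).$$

In particular, $Q$ is bounded on the imaginary axis.

For large $\sigma$, the functions $e^{\pm i\sigma z}U_h(z)$ and $e^{\pm i\sigma z}U(z)$ are bounded on $\{\pm\operatorname{Im}z>0\}$. By Krein's theorem, $Q$ has exponential type zero or vanishes identically. The Phragmén–Lindelöf principle, applied in the right and left half-planes, shows that $Q$ is bounded. Hence $Q\equiv h(x_+)$.

Setting $z=0$ gives $(hu)^\wedge(a)=h(x_+)F(a)$. The rational points with $F(a)\ne0$ are dense, because $F$ is real-analytic and not identically zero. Therefore $hu=h(x_+)u$ almost everywhere. □

*Proof of Theorem 3.1.* Let $g$ lie outside the negligible set of Lemma 3.3, and let $\phi$ be a second-order critical point. We first claim that

$$h\in\mathcal K\ \text{ and }\ D^2G(h,h)\in\mathcal R\quad\Longrightarrow\quad h=0. \tag{11}$$

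By Lemma 3.3(a), (c) and Lemma 3.4, such an $h$ is constant almost everywhere on $\{f>0\}$. Then $J[\phi+th]$ does not depend on $t$, so $\langle Hh,h\rangle=0$. Thus $0=\langle H_\beta h,h\rangle=\beta\|h\|_{H^s}^2$, which proves (11).

Now let $y\perp\mathcal R$. By (11), the vector $v$ of Lemma 3.3(b) is zero. Hence $\langle y,D^2G(h,h)\rangle=0$ for all $h\in\mathcal K$. As $y\perp\mathcal R$ was arbitrary, $D^2G(h,h)\in\mathcal R$ for all $h\in\mathcal K$. A second application of (11) gives $\mathcal K=\{0\}$. Thus $g\in\mathcal O$.

A Gaussian measure with full support is the law of a random target, by the Karhunen–Loève expansion. It therefore gives $\mathcal O$ full measure, and in particular $\mathcal O$ is dense.

Finally, let $g$ be admissible and $0<\epsilon<1$. Let $\omega$ be the admissible multiple of $(1+|\xi|)^{-n-1}$. Choose $y_j\in C_c^\infty$ with mean zero and dense span in $L^2$, scaled so that $|y_j|\le2^{-j}\epsilon\omega$. In (6) take $g_0=(1-\epsilon)g+\epsilon\omega$, and take the $t_j$ uniform on $[-1,1]$. The resulting target is admissible, lies within $O(\epsilon)$ of $g$ in $L^1\cap L^2$, and belongs to $\mathcal O$ almost surely. □

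## 4. Implementation and convergence of Newton's method.

As in [6], the iteration has the form

$$(H_\beta[\phi_k]+\mu_kI)(\phi_{k+1}-\phi_k)=-E_\beta[\phi_k],\qquad\mu_k\ge0. \tag{12}$$

We write $e_k=\phi_k-\phi_*$ and $\|h\|_{s,\infty}=\|h\|_{H^s}+\|h\|_\infty$. We begin with the local theory, in which $f$ need not have compact support.

**THEOREM 4.1.** *Let $f\in L^1\cap L^\infty$, $g\in L^2$, $s>0$, $\beta>0$ and $C_1\ge0$. Let $\phi_*$ be a critical point satisfying (5), and put $\ell=\lceil2/\alpha\rceil$. There exist $\epsilon>0$ and $C$ with the following property. If $\phi_0\in H^s$, $\|e_0\|_2<\epsilon$ and $0\le\mu_k\le C_1\|e_k\|_2$ for all $k$, then (12) is well-defined, $\|e_k\|_{s,\infty}\to0$, and*

$$\|e_\ell\|_{s,\infty}\le C\|e_0\|_2,\qquad\|e_{k+1}\|_{s,\infty}\le C\|e_k\|_{s,\infty}^2\quad(k\ge\ell). \tag{13}$$

*If $s>n/4$, then in addition*

$$\|e_{k+1}\|_2\le C\|e_k\|_2^2\qquad(k\ge0). \tag{14}$$

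The condition on $\mu_k$ is the one used in [6]. No bound on $\|\phi_0\|_{H^s}$ is required.

*Proof.* By Lemma A.2 there is $\delta>0$ such that, whenever $\|e_k\|_2\le\delta$, we have $\mu_k\le1$ and the operator $A_k=H_\beta[\phi_k]+\mu_kI$ satisfies (5) with constant $\gamma/2$. The step is then well-defined. Since $E_\beta[\phi_*]=0$,

$$A_ke_{k+1}=r_k,\qquad r_k=\int_0^1\big(H[\phi_k]-H[\phi_*+te_k]\big)e_k\,dt+\mu_ke_k. \tag{15}$$

We use the norms $\|\cdot\|_{(p)}$ and exponents $p^+$ of Lemma A.3. That lemma and the coercivity of $A_k$ give

$$\|e_{k+1}\|_{H^s}+\|e_{k+1}\|_{(p^+)}\le C\|r_k\|_{(p)}. \tag{16}$$

By Lemma A.1(i), $\|r_k\|_{(p)}\le C\|e_k\|_{(p)}$. Each step thus lowers $1/p$ by $\alpha/4$ until it reaches zero. Starting from $p=2$, we obtain the first inequality in (13). If $\epsilon$ is small, then $\|e_k\|_2\le\delta$ throughout these $\ell$ steps.

Once $e_k$ is bounded, Lemma A.1(iv) gives $\|r_k\|_{(\infty)}\le C\|e_k\|_{s,\infty}^2$. The second inequality in (13) is then (16) with $p=\infty$. Decrease $\epsilon$ so that $\|e_\ell\|_{s,\infty}\le\min\{\delta,1/(2C)\}$. By induction, every later step is well-defined and at least halves this norm.

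Suppose now that $s>n/4$. Given $v\in L^2$, let $h=A_k^{-1}v$. From $\beta B^2h=v-H[\phi_k]h-\mu_kh$ we get $\|h\|_{H^{2s}}\le C\|v\|_2$. Since $2s>n/2$, it follows that $\|h\|_\infty\le C\|v\|_2$. By the symmetry of $A_k$ and Lemma A.1(ii),

$$|\langle e_{k+1},v\rangle|=|\langle r_k,h\rangle|\le C\int|e_k|^2|h|+C\|e_k\|_2^2\|h\|_2\le C\|e_k\|_2^2\|v\|_2.$$

This proves (14). □

We next specify the *trust-region method*. If $\chi[\phi_k]=0$, set $\phi_{k+1}=\phi_k$. Otherwise try the radii $\Delta=1,\frac12,\frac14,\dots$ in turn. For each radius, let $d$ be any minimizer of $M_{\phi_k}$ on $\{d\in H^s:\|d\|_2\le\Delta\}$. Set $\phi_{k+1}=\phi_k+d$ for the first radius at which

$$J_\beta[\phi_k+d]-J_\beta[\phi_k]\le\tfrac12M_{\phi_k}(d). \tag{17}$$

A minimizer $d$ exists. Indeed, minimizing sequences are bounded in $H^s$, and the model is weakly lower semicontinuous because $H:H^s\to L^2$ is compact. By the Lagrange multiplier rule, the step has the form (12).

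We can now state the main convergence result.

**THEOREM 4.2.** *Let $f\ge0$ be nonzero, bounded and compactly supported, and let $s>0$ and $\beta>0$. Let $g$ belong to the open dense set $\mathcal O$, whose complement is negligible. Then there is a constant $C=C(n,s,\beta,f,g)$ with the following property. For every $\phi_0\in H^s$, the trust-region method is well-defined and converges to a nondegenerate local minimizer $\phi_*$ of $J_\beta$. There is an index $k_0\le C(1+\|\phi_0\|_{H^s}^2)$ such that for all $k\ge k_0$ the method takes full Newton steps ($\mu_k=0$), and*

$$\|e_{k+1}\|_{s,\infty}\le C\|e_k\|_{s,\infty}^2,\qquad\|e_k\|_{s,\infty}\le2^{-2^{k-k_0}}.$$

*If $s>n/4$, then also $\|e_{k+1}\|_2\le C\|e_k\|_2^2$ for $k\ge k_0$.*

*Proof.* The assertions about $\mathcal O$ are Lemma 2.2 and Theorem 3.1.

We first bound the decrease of $J_\beta$ at a point with $\chi[\phi_k]\ge\eta$, where $0<\eta\le1$. Let $d$ be the trial step for the radius $\Delta$, and put $R=-M_{\phi_k}(d)$. If $\|v\|_{H^s}\le1$ and the sign of $v$ is chosen so that $\langle E_\beta,v\rangle\le0$, then $\Delta v$ is feasible and $M_{\phi_k}(\Delta v)\le\Delta^2M_{\phi_k}(v)$. Hence

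$$R\ge\eta\Delta^2.$$

The function $t\mapsto M_{\phi_k}(td)$ on $[0,1]$ is minimal at $t=1$. Therefore $\langle E_\beta,d\rangle+\langle H_\beta d,d\rangle\le0$, which gives $R\ge\frac12\langle H_\beta d,d\rangle$. Since $H$ is bounded on $L^2$,

$$\beta\|d\|_{H^s}^2\le2R+C\Delta^2\le CR/\eta.$$

By (4), the error of the model is at most $C\Delta^\alpha R/\eta$. So (17) holds as soon as $C\Delta^\alpha\le\eta/2$. The search over radii therefore stops at some $\Delta\ge c\eta^{1/\alpha}$, and

$$J_\beta[\phi_k]-J_\beta[\phi_{k+1}]\ge c\,\eta^{1+2/\alpha}, \tag{18}$$

where $c>0$ does not depend on $\phi_k$. In particular, the method is well-defined and $\chi[\phi_k]\to0$.

Next let $\phi_*$ be one of the second-order critical points, which by Lemma 2.2 are finite in number. Suppose that $\|\phi_k-\phi_*\|_{H^s}<\delta$. For small $\delta$, the operator $H_\beta[\phi_k]$ satisfies (5) with constant $\gamma/2$, and the full Newton step $d$ satisfies $\|d\|_{H^s}\le C\delta<1$. This step is then the unique minimizer of the model for $\Delta=1$, and $R\ge\frac\gamma4\|d\|_{H^s}^2$. By (4), it is accepted if $\delta$ is small. Moreover, (15) and Lemma A.2 give

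$$\|e_{k+1}\|_{H^s}\le C\delta^\alpha\|e_k\|_{H^s}\le\tfrac12\|e_k\|_{H^s}.$$

Thus all later steps are full Newton steps. We choose one $\delta$ that serves for all the points $\phi_*$, and that is smaller than each of the corresponding numbers $\epsilon$ of Theorem 4.1 with $C_1=0$.

By Lemma 2.1 there is $\eta\in(0,1]$ such that every $\phi$ with $\chi[\phi]<\eta$ lies within $\delta$ of one of the points $\phi_*$. Since $0\le J_\beta[\phi_0]\le C(1+\|\phi_0\|_{H^s}^2)$, inequality (18) shows that an iterate with $\chi<\eta$ occurs within $C(1+\|\phi_0\|_{H^s}^2)$ steps. From that iterate on, Theorem 4.1 applies. After $\ell$ further steps we have $C\|e_k\|_{s,\infty}\le\frac12$, where $C\ge1$ is the constant in (13). We call this index $k_0$ and iterate (13). □

Compact support was used only to show that $\mathcal O$ is large. We do not know whether Theorem 3.1 holds for every $f\in L^1\cap L^\infty$.

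## 5. Examples.

The second experiment in [6] discretizes a problem with a truncated Gaussian magnitude, $n=1$ and $s=\frac34$. For these parameters, the theorem of [6] gives local order $\frac43$ in $L^2$, under the assumption (5). Theorem 4.2 gives order $2$ in the same norm, from any starting point and for generic targets. For a planar lens with an $H^1$ penalty, $n=2$ and $s=1$, the theorem of [6] does not apply, while (14) does.

Our last example shows that some targets must be excluded.

**PROPOSITION 5.1.** *For every compactly supported $f$ and all $s,\beta>0$, the set $L^2\setminus\mathcal O$ is not empty.*

*Proof.* Choose $h\in C_c^\infty$ that is not almost everywhere constant on $\{f>0\}$, and let $y=D^2G[0](h,h)$. This function is even and continuous. It is not zero, because the Cauchy–Schwarz inequality gives

$$y(0)=2\Big(\int hf\Big)^2-2\int f\int h^2f<0.$$

Consider the targets $g_t=G[0]+ty$. Since $(y\hat f)^\vee$ is real, $\phi=0$ is a critical point for each $t$. By (3),

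$$\langle H_\beta[0]v,v\rangle=\beta\|v\|_{H^s}^2+\|DG\,v\|_2^2-t\langle y,D^2G(v,v)\rangle.$$

The infimum of this form over $\|v\|_{H^s}=1$ is continuous in $t$. It is positive at $t=0$, and testing with $h$ shows that it is negative for large $t$. At a value of $t$ where it vanishes, $\phi=0$ is a degenerate second-order critical point. □

The target constructed here need not be admissible.

## A. Appendix: regularity estimates.

In this section $C$ depends only on $n,s,\beta,f$ and an upper bound for the $L^2$ norms of the targets.

**LEMMA A.1.** *Let $\phi,\psi,h\in L^2$.*

*(i) Almost everywhere, $|E[\phi]|\le Cf$ and $|H[\phi]h|\le Cf\,(|h|+\|h\|_2)$.*

*(ii) $(H[\phi]-H[\psi])h=\varrho h+Lh$, where $|\varrho|\le C\min\{1,|\phi-\psi|\}$ and $\|Lh\|_2\le C\|\phi-\psi\|_2\|h\|_2$.*

*(iii) The functions $t\mapsto J[\phi+th]$ and $t\mapsto E[\phi+th]\in L^2$ are $C^1$, with derivatives $\langle E,h\rangle$ and $Hh$. Replacing $g$ by $g'$ changes $E$ in $L^2$, and $H$ as an operator on $L^2$, by at most $C\|g-g'\|_2$.*

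*(iv) The maps $G:L^2\cap L^\infty\to L^2$ and $E:(L^2\cap L^\infty)\times L^2\to L^2\cap L^\infty$ are $C^\infty$. The second derivative of $E$ with respect to $\phi$ is bounded by $C$.*

*Proof.* Let $Y$ be the complex space $L^1\cap L^2$. The Fourier transform and its inverse map $Y$ boundedly into $L^2\cap L^\infty$. Hence $|\hat u|^2$ is a continuous real-quadratic map from $Y$ to $L^2$, and

$$P(u)=\big((|\hat u|^2-g)\hat u\big)^\vee$$

is a continuous polynomial map from $Y\times L^2$ to $L^2\cap L^\infty$, affine in $g$. For $u=u_\phi=fe^{i\phi}$ we have

$$\|u\|_Y=\|f\|_Y,\qquad\|hu\|_Y\le C\|h\|_2,\qquad|u_\phi-u_\psi|\le f\min\{2,|\phi-\psi|\}.$$

By dominated convergence, $t\mapsto u_{\phi+th}$ is $C^1$ into $Y$. The chain rule gives the derivatives in (iii), with

$$E=2\operatorname{Im}(\bar uP(u)),\qquad Hh=-2\operatorname{Re}(\bar uP(u))\,h+2\operatorname{Im}\big(\bar u\,P'(u)(ihu)\big). \tag{19}$$

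Assertion (i) and the dependence on $g$ follow at once.

To prove (ii), take $\varrho=-2\operatorname{Re}\big((\bar u_\phi-\bar u_\psi)P(u_\phi)\big)$, and replace the other occurrences of $u_\phi$ in (19) by $u_\psi$ one at a time. Three of the resulting differences are bounded by $C\|\phi-\psi\|_2\|h\|_2$, using $\|u_\phi-u_\psi\|_Y\le C\|\phi-\psi\|_2$ and the bounds above. The fourth contains $P'(u_\psi)(ih(u_\phi-u_\psi))$. For this term we use

$$\|P'(u)v\|_2=\big\|(G-g)\hat v+2F\operatorname{Re}(\bar F\hat v)\big\|_2\le C\|v\|_1,$$

together with $\|h(u_\phi-u_\psi)\|_1\le C\|h\|_2\|\phi-\psi\|_2$.

Finally, $\phi\mapsto u_\phi$ is $C^\infty$ from $L^2\cap L^\infty$ to $L^1\cap L^\infty$. Its $j$th derivative is $i^jh_1\cdots h_ju_\phi$, which is bounded uniformly in $\phi$. By (19), $E$ is a continuous polynomial map from $(L^1\cap L^\infty)\times L^2$ to $L^2\cap L^\infty$. This proves (iv). □

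**LEMMA A.2.** *For $\phi,\psi\in L^2$ and $h,v\in H^s$,*

$$|\langle(H[\phi]-H[\psi])h,v\rangle|\le C\|\phi-\psi\|_2^\alpha\|h\|_{H^s}\|v\|_{H^s}.$$

*The operator $H[\phi]:H^s\to L^2$ is compact, and the set $\{y:|y|\le Cf\}$ is relatively compact in $H^{-s}$.*

*Proof.* Let $q=4/(2-\alpha)$. Then $\frac12-\frac1q=\frac\alpha4\le\frac sn$ and $q\le4$, so $H^s\subset L^q$. In Lemma A.1(ii) we have $|\varrho|\le C|\phi-\psi|^\alpha$. Hölder's inequality, with $\frac\alpha2+\frac2q=1$, now gives the estimate when $\|\phi-\psi\|_2\le1$. Otherwise it follows from the uniform boundedness of $H$ on $L^2$.

Multiplication by $f$ is compact from $H^s$ to $L^1\cap L^2$. On a ball this is Rellich's theorem. If $f_R$ denotes the restriction of $f$ to $\{|x|>R\}$, the remaining part satisfies

$$\|f_Rv\|_1+\|f_Rv\|_2\le\|f_R\|_2\|v\|_2+\|f_R\|_{4/\alpha}\|v\|_q,$$

and both norms of $f_R$ tend to zero as $R\to\infty$.

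By the symmetry of $H$ and Lemma A.1(i), $\|Hv\|_2\le C(\|fv\|_1+\|fv\|_2)$. So $H$ is compact. The last assertion holds because the adjoint of the compact map $v\mapsto fv$ from $H^s$ to $L^1$ is compact from $L^\infty$ to $H^{-s}$. □

For $2\le p\le\infty$, put $\|h\|_{(p)}=\|h\|_2+\|h\|_p$, and define $p^+$ by $1/p^+=\max\{0,1/p-\alpha/4\}$. Recall that $X=L^2\cap C_0(\mathbb R^n)$.

**LEMMA A.3.** *If $h\in H^s$, $0\le\mu\le1$ and $(H_\beta[\phi]+\mu I)h=y\in L^2\cap L^p$, then*

$$\|h\|_{(p^+)}\le C\big(\|y\|_{(p)}+\|h\|_2\big).$$

*The operator $B^{-2}$ maps $L^2\cap L^\infty$ boundedly into $X$. All critical points of $J_\beta$ and all elements of $\ker H_\beta[\phi]$ belong to $X$. If $f$ has compact support, then $B^{-2}H[\phi]$ is compact on $X$.*

*Proof.* The operator $B^{-2}$ is convolution with a Bessel kernel. This kernel belongs to $L^\rho$ whenever $0\le1-1/\rho<\min\{1,2s/n\}$ [20, Chapter V, §3]. Young's inequality gives $\|B^{-2}v\|_{(r^+)}\le C\|v\|_{(r)}$ for $2\le r\le\infty$.

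Write $\beta h=B^{-2}(y-Hh-\mu h)$. By Lemma A.1(i), for $2\le r\le p$,

$$\|h\|_{(r^+)}\le C\big(\|y\|_{(p)}+\|h\|_{(r)}\big).$$

Start at $r=2$ and repeatedly replace $r$ by $\min\{r^+,p\}$. After boundedly many steps $r=p$, and one more application gives the stated estimate.

The convolution of an integrable kernel with a function in $L^2\cap L^\infty$ is uniformly continuous and square integrable, so it belongs to $X$. A critical point satisfies $\beta\phi=-B^{-2}E[\phi]$ and is therefore in $X$. An element $h$ of $\ker H_\beta$ is bounded, by the estimate with $p=\infty$. Hence $\beta h=-B^{-2}Hh\in X$.

If $f$ has compact support, then $H$ maps the unit ball of $X$ to uniformly bounded functions with a common compact support. Convolution with a kernel in $C_c^\infty$ maps these to a relatively compact subset of $X$, by the Arzelà–Ascoli theorem. Approximating the Bessel kernel in $L^1$ by such kernels exhibits $B^{-2}H$ as a norm limit of compact operators. □

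General facts on Sard's theorem and on Gaussian measures used in Section 3 can be found in [18] and [5], respectively.
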